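# On the Price of Independent Fading for Greedy Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without fading, the fraction of the throughput region guaranteed by Greedy Maximal Scheduling (GMS) is the local pooling factor $\sigma^*$ of the interference graph. We ask how much of this guarantee survives when $n$ links turn ON and OFF independently of each other and of the past.

The answer depends on the traffic. Suppose the links that carry traffic have comparable loads (arrival rate divided by ON probability). Then GMS is rate stable within a fraction $\Omega(\sigma^*/\log^2 n)$ of the fading throughput region, for every interference graph and all ON probabilities. A loss of order $\log n/\log\log n$ can occur. For unequal loads the loss can be polynomial. We construct networks with $\sigma^*\ge 1/160$ and identically distributed channels in which GMS is unstable within a fraction $n^{-1/32}$ of the region, under bounded arrivals that react to earlier departures. Finally, if each link knows its own load, letting groups of similarly loaded links take turns secures a fraction $\Omega(\sigma^*/\log^3 n)$ for all loads.

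**Keywords:** Greedy Maximal Scheduling, local pooling, independent fading, reverse hypercontractivity.

## I. Introduction

GMS scans the links of a wireless network from the longest queue to the shortest, and activates each link that is usable and not yet blocked. For static channels its worst-case throughput is given by one graph parameter, the Local Pooling Factor (LPF) [3], [4].

Reddy, Sanghavi and Shakkottai [1] asked how fading changes this picture. They defined a fading version of the LPF (the F-LPF) and found a six-link network where fading helps. They also found a three-link network where correlated, adversarially timed fading lowers the guarantee from $1$ to at most $4/5$. This leaves the size of the effect open, even for the basic model of independent random channels. If GMS performs well on a network without fading, must it still perform well with fading?

We answer this question for ON/OFF channels that are independent across links and slots. Throughout, stability means rate stability, and ties between queues are broken without looking at the current channels. Our contributions are the following.

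1. For traffic whose nonzero loads are within a constant factor of each other, fading costs GMS at most a factor $O(\log^2 n)$ on every network. The bound does not depend on degrees or ON probabilities. A factor $\Omega(\log n/\log\log n)$ is lost on some networks with LPF one, even under uniform i.i.d. traffic.

2. For general traffic, no such bound holds. There are networks with LPF at least $1/160$ on which independent, identically distributed fading lowers the efficiency of GMS to $n^{-1/32}$ or less. The destabilizing arrivals react to earlier departures, but the channels are purely random.

3. If each link knows its own load, a variant that still makes one greedy scan per slot loses at most $O(\log^3 n)$ for all traffic. A version tuned to a target rate vector extends this to independent multi-rate channels.

### A. Related Work

MaxWeight scheduling [2] is throughput optimal but requires solving a hard optimization problem. Dimakis and Walrand [3] introduced local pooling as a sufficient condition for the optimality of GMS. Joo, Lin and Shroff [4] showed that the LPF equals its worst-case efficiency. Structural results appear in [5], and stability regions based on priority orders in [6]. These works concern static channels.

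With fading, [1] proves that the F-LPF is achievable under i.i.d. inputs and is an upper bound under adversarial ones. Its lower bound in terms of the graph alone is the reciprocal of the interference degree, which can be $1/(n-1)$ when the LPF is one. Sridharan and Koksal [7] keep a virtual queue for every global channel state and obtain the LPF times the region of the *mean* channel rates. That region can be smaller than the fading throughput region by a factor of order $n$, as in a clique with ON probability $1/n$. A different distributed greedy scheme for fading channels is studied in [8]. We know of no earlier result that compares the efficiency of GMS under fading with the ordinary LPF up to polylogarithmic factors, or that separates them polynomially under independent ON/OFF fading.

Our fluid argument follows [3], [4]. Destabilizing GMS by refilling the queues it serves is an idea of [4], also used in [1], [7]. Lemma 2 is a form of reverse hypercontractivity, which is due to Borell [9] for unbiased bits and to Mossel, Oleszkiewicz and Sen [10] for general product spaces. We prove the small-correlation version that we need. Our use of weak noise in Lemma 3 was suggested by Pisier's bound on $K$-convexity constants [11]. The network in Theorem 1(b) is a standard example from online selection [12].

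## II. System Model and Background

The network has a set $\mathcal K$ of $n\ge2$ links, which are the vertices of an interference graph $G$. In slot $t$, link $l$ has channel state $C_l[t]\in\{0,1\}$. The scheduler activates an independent set with indicator vector $S[t]$, and $A_l[t]$ packets arrive at the end of the slot. Queues start empty and satisfy
$$Q_l[t+1]=(Q_l[t]-C_l[t]S_l[t])^+ + A_l[t].$$

**Assumptions.**

*A1 (Arrivals).* Arrivals are bounded, and $\frac1T\sum_{t<T}A_l[t]\to\lambda_l$ almost surely.

*A2 (Independent fading).* The states $C_l[t]$, $l\in\mathcal K$, are independent, with $\mathbb P(C_l[t]=1)=p_l>0$. The vector $C[t]$ is independent of everything that happened before slot $t$.

The network is *stable* if $Q[t]/t\to0$ almost surely. A policy *stabilizes* $\lambda$ if the network is stable for every arrival process of rate $\lambda$ consistent with A1 and A2. We write $J$ for the random set of ON links in a slot.

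### A. Preliminaries

Let $\Lambda$ be the convex hull of the indicator vectors of independent sets of $G$. For $L\subseteq\mathcal K$, let $\mathcal{CH}(M_L)$ be the convex hull of the indicator vectors of maximal independent sets of the induced graph $G[L]$.

*Definition 1.* The *throughput region* $\Lambda_f$ consists of all $\lambda\ge0$ with $\lambda\le\mathbb E\,\eta(J)$ for some choice of vectors $\eta(J)\in\Lambda$ vanishing outside $J$. The *efficiency* of a policy is the supremum of the $\gamma$ for which it stabilizes all of $\gamma\Lambda_f$.

Both $\Lambda$ and $\Lambda_f$ are convex, and both are downward closed in $\mathbb R_+^n$.

*Definition 2 ([4]).* The LPF is
$$\sigma^*(G)=\min_{L\neq\emptyset}\ \inf\{\sigma:\ \sigma\phi_1\ge\phi_2\text{ for some }\phi_1,\phi_2\in\mathcal{CH}(M_L)\}.$$
The graph with no vertices is given LPF one.

*Definition 3.* The *load* of link $l$ is $\lambda_l/p_l$. The *skew* $\kappa(\lambda)$ of a nonzero rate vector is the ratio of its largest load to its smallest nonzero load.

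We fix the parameters
$$k=\lceil\log_2(8n)\rceil,\qquad \Gamma=1+2e\ln(8kn^2),\qquad \beta=7k\Gamma=O(\log^2 n).$$

*Definition 4.* Let $W$ be the set of links that are ON at least once in $k$ slots. The *window LPF* $\bar\sigma$ is the largest number with $\mathbb P(\sigma^*(G[W])\ge\bar\sigma)\ge1/2$.

Deleting vertices cannot decrease the LPF, so $\sigma^*(G)\le\bar\sigma\le1$.

### B. GMS Algorithm

A *scan* visits a set of links in a given order. A link is *free* if none of its neighbors has been selected when it is visited. It is selected if it is free and ON. Whether a link is free does not depend on its own channel, so
$$\mathbb P(l\text{ is selected})=p_l\,\mathbb P(l\text{ is free}).\tag{1}$$
A *random order* is always understood to be independent of the channel states being scanned.

In each slot, GMS scans all links in decreasing order of queue length. Ties may be broken by any rule that does not use the current channel states.

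## III. Main Results

### A. Traffic with Comparable Loads

**Theorem 1.** *Assume A1 and A2.*

*(a) (Achievability) For every graph $G$ and all ON probabilities, GMS stabilizes every nonzero $\lambda$ with*
$$\lambda\in\frac{\bar\sigma}{\beta\,\kappa(\lambda)}\,\Lambda_f .$$
*In particular, this holds with $\sigma^*(G)$ in place of $\bar\sigma$.*

*(b) (Upper bound) For arbitrarily large $n$, there are a graph with $\sigma^*(G)=1$, a common ON probability, and a uniform rate vector $\lambda\in O(\log\log n/\log n)\,\Lambda_f$ such that GMS is unstable under every arrival process of rate $\lambda$.*

*Implications:* For bounded skew, every lower bound on the ordinary LPF becomes a guarantee under independent fading. The comparison is with the full region $\Lambda_f$, including all opportunistic gains. The worst-case loss is between order $\log n/\log\log n$ and order $\log^2 n$.

The appearance of $\bar\sigma$ also quantifies the intuition of [1] that fading can help by breaking up bad configurations. A configuration enters the bound only if all its links appear within a window of $O(\log n)$ slots.

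*Proof Discussion:* We turn poor performance under fading into a bad static subgraph. This subgraph is the union of the schedules produced by many independent scans. A scan needs the channel of a link only when that link is free. If links are rarely free, all the scans can be run from just $k$ channel samples. We then show that a typical single sample can carry the long-run optimal loads, up to a factor $O(\log n)$.

### B. Traffic with Unequal Loads

**Theorem 2.** *For arbitrarily large $n$, there are an $n$-link graph $G$ with $\sigma^*(G)\ge1/160$ and a common ON probability $p$ with the following property. Under A2, some arrival process satisfying A1 has rate*
$$\lambda\in n^{-1/32}\Lambda_f$$
*and makes every queue grow linearly under GMS. The arrivals depend on the departures that precede them. The F-LPF of this network is also at most $n^{-1/32}$.*

*Implications:* Without fading, GMS stabilizes a constant fraction of the region of these networks against all arrivals satisfying A1. Independent, identically distributed fading destroys this guarantee. Hence the dependence on skew in Theorem 1 cannot be dropped.

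It was asked in [1] whether the F-LPF is the average of the LPFs of the channel states, and the $4/5$ example there shows that it is not. Theorem 2 shows that averaging fails by a polynomial factor even for independent links, since every state has LPF at least $1/160$. We have not optimized the constants.

*Proof Discussion:* The graph contains large cliques of *leaders*. A selected leader steers the scan into a poor schedule, which blocks most leaders of the other cliques. Under fading few leaders are ON, so blocking most of them usually blocks all those that are ON. A static subgraph cannot imitate this. With many leaders, it cannot block them all. With few leaders, its poor schedules are too concentrated to lower the LPF.

### C. Restoring the Guarantee for All Loads

Let $h=2\lceil\log_2(2n)\rceil$. For $0\le i<h$, group $i$ consists of the links with load in $(2^{-i-1},2^{-i}]$. Group $h$ consists of those with load at most $2^{-h}$. In slot $t$, *grouped GMS* runs GMS on group $t\bmod(h+1)$ only.

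**Theorem 3.** *Assume A1 and A2, and suppose each link knows its own load. For every graph and all ON probabilities, grouped GMS stabilizes*
$$\frac{\bar\sigma}{2(h+1)\beta}\,\Lambda_f .$$
*Its efficiency is therefore $\Omega(\sigma^*(G)/\log^3n)$.*

*Implications:* On the networks of Theorem 2, deliberately silencing links raises the efficiency from polynomially small to inverse polylogarithmic.

*Proof Discussion:* Each group either has skew at most two or has negligible load.

## IV. Proofs of Results

### A. Proofs of Theorems 1 and 3

The following stability criterion is proved in the Appendix.

**Lemma 1.** *Suppose that for every nonempty $L\subseteq\{l:\lambda_l>0\}$ and every random order of $L$, some $l\in L$ satisfies $\mathbb E[C_l]\,\mathbb P(l\text{ is free})\ge\lambda_l$ in the scan of $L$. Then GMS stabilizes $\lambda$. The same holds for independent, bounded, integer channel rates, if the scan is by queue length and a link is ON when its rate is positive.*

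A *$\rho$-copy* $J'$ of $J$ is obtained as follows. Each link independently keeps its state with probability $\rho$, and otherwise receives a fresh state.

**Lemma 2.** *If $0<\rho\le1/4$ and $f,g$ take values in $[0,1]$, then*
$$\mathbb E[f(J)g(J')]\ge(\mathbb Ef\cdot\mathbb Eg)^{1+2\rho}.$$

*Proof.* Put $q=1/(1+2\rho)$ and $\|f\|_q=(\mathbb Ef^q)^{1/q}$. Since $x^q\ge x$ on $[0,1]$, it suffices to show that all nonnegative $f,g$ satisfy
$$\mathbb E[f(J)g(J')]\ge\|f\|_q\|g\|_q.\tag{2}$$

First consider one link. We may normalize $\mathbb Ef=\mathbb Eg=1$. Let $a=\mathbb E\sqrt f$ and $b=\mathbb E\sqrt g$, both at most one. Applying Cauchy–Schwarz to the covariance gives
$$\mathbb E\sqrt{fg}\ge ab-\sqrt{(1-a^2)(1-b^2)}\ge2ab-1.$$
Since $x\ge2\sqrt x-1$, we get $\mathbb E[fg]\ge4ab-3$. Therefore
$$\mathbb E[f(J)g(J')]=1-\rho+\rho\,\mathbb E[fg]\ge1-4\rho(1-ab)\ge(ab)^{4\rho},$$
where the last step uses concavity of $x^{4\rho}$. Hölder's inequality gives $\mathbb Ef^q\le(\mathbb Ef)^{2q-1}a^{2-2q}$, that is, $\|f\|_q\le a^{4\rho}$. Likewise $\|g\|_q\le b^{4\rho}$, which proves (2) for one link.

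For several links, condition on the two states of the last link and apply (2) inductively to the others. Then apply the one-link case to the resulting partial norms. ∎

The next lemma compares the long-run region with the region of a single slot.

**Lemma 3.** *Let $\mu\in\Lambda_f$, $w_l=\mu_l/p_l$ and $0<\delta\le1/2$. With probability at least $1-\delta$,*
$$(w_l\mathbf 1\{l\in J\})_{l\in\mathcal K}\in\big(1+2e\ln(n^2/\delta)\big)\Lambda .$$

*Proof.* Choose $\eta$ as in Definition 1. Let $J'$ be a $\rho$-copy of $J$, where $\rho=1/(2\ln(n^2/\delta))\le1/4$. By convexity, $z(J)=\mathbb E[\eta(J')\mid J]$ lies in $\Lambda$.

Put $g_l(J)=\eta_l(J\cup\{l\})$. This function ignores the state of $l$, and $\mathbb Eg_l\ge w_l$. Since $\eta_l(J')=\mathbf 1\{l\in J'\}g_l(J')$, we have
$$z_l(J)\ge\rho\,\mathbb E[g_l(J')\mid J]\qquad\text{for }l\in J.$$

Suppose $w_l\ge1/n$. Let $B_l$ be the event that $\mathbb E[g_l(J')\mid J]<\mathbb Eg_l/e$, and let $x=\mathbb P(B_l)\,\mathbb Eg_l$. Lemma 2 gives
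$$x/e\ge\mathbb E[\mathbf 1_{B_l}(J)\,g_l(J')]\ge x^{1+2\rho}.$$
Hence $x\le e^{-1/(2\rho)}=\delta/n^2$, and so $\mathbb P(B_l)\le\delta/n$.

With probability at least $1-\delta$, none of these events occurs. Then $w_l\le(e/\rho)z_l(J)$ for every $l\in J$ with $w_l\ge1/n$. The remaining coordinates sum to at most one, so they form a vector in $\Lambda$. Adding the two parts proves the lemma. ∎

**Lemma 4.** *Let $L\neq\emptyset$ and $w>0$. Suppose the vector equal to $wp_l$ on $L$ and zero elsewhere lies in $\Lambda_f$. Then, for every random order of $L$, some link of $L$ is free with probability greater than $\bar\sigma w/\beta$.*

*Proof.* Note that $w\le1$. Suppose every link is free with probability at most $a=\bar\sigma w/\beta$. Let $R=\lfloor k/(2ea)\rfloor$. Since $k/a\ge k\beta\ge25$, we have $R>k/(7a)$.

Give every link $l\in\mathcal K$ an infinite sequence of independent Bernoulli$(p_l)$ coins. Let $J_i$ be the set of links whose $i$th coin is one, and let $W=J_1\cup\dots\cup J_k$.

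Perform $R$ scans of $L$ in succession, drawing a fresh order each time. When a visited link is free, use its next unused coin as its channel state. Otherwise use no coin. Every coin read is fresh, so these scans are independent copies of the original scan. Let $I_1,\dots,I_R$ be the selected sets, and consider four events.

1. *Every link is free in at most $k$ scans.* For one link, this fails with probability at most $(eRa/k)^k\le2^{-k}$. The total failure probability is at most $1/8$.
2. *For each $i\le k$, $w\mathbf 1_{J_i\cap L}\in\Gamma\Lambda$.* By Lemma 3 with $\delta=1/(8k)$, this fails with probability at most $1/8$.
3. *The set $I_1$ is nonempty.* If $I_1$ is empty, every link is free in the first scan. So this fails with probability at most $a<1/8$.
4. *$\sigma^*(G[W])\ge\bar\sigma$.* This fails with probability at most $1/2$.

Fix an outcome in which all four hold, and let $U=I_1\cup\dots\cup I_R\ne\emptyset$. No link used more than $k$ coins, so $U\subseteq W\cap L$. Event 2 then gives $w\mathbf 1_U\in k\Gamma\Lambda$. Hence some $\phi_1\in\mathcal{CH}(M_U)$ is at least $w/(k\Gamma)$ at every link of $U$.

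Extend each $I_s$ to a maximal independent set $I_s'$ of $G[U]$. A link of $I'_s$ has no neighbor in $I_s$, so it was free in scan $s$. By event 1, the average $\phi_2\in\mathcal{CH}(M_U)$ of the indicators of the sets $I_s'$ is at most $k/R$ everywhere. Therefore
$$\sigma^*(G[W])\le\frac kR\cdot\frac{k\Gamma}{w}<\frac{7ak\Gamma}{w}=\bar\sigma,$$
which contradicts event 4. ∎

**Proof of Theorem 1(a).** Let $w_{\min}$ and $w_{\max}$ be the smallest and largest nonzero loads, and put $\gamma=\bar\sigma/(\beta\kappa(\lambda))$. Since $\lambda/\gamma\in\Lambda_f$, Lemma 4 applies with $w=w_{\min}/\gamma$ to every nonempty set of links that carry traffic. Under any random order of such a set, some link is free with probability greater than $\bar\sigma w/\beta=w_{\max}$. Lemma 1 gives stability. ∎

**Proof of Theorem 1(b).** Let $G$ be complete multipartite with $s^s$ parts of size $s$, and let $p=1/s$. Then $n=s^{s+1}$ and $s=\Theta(\log n/\log\log n)$. In every induced subgraph the maximal independent sets are pairwise disjoint, so $\sigma^*(G)=1$.

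With probability at least $1-1/e>1/2$, some part is entirely ON. Serving a uniformly chosen such part shows that $\frac{s}{2n}\mathbf 1\in\Lambda_f$. Thus $\lambda=\frac2n\mathbf 1$ lies in $\frac4s\Lambda_f$.

The first link selected by GMS confines the schedule to its part. Each link of that part visited later is ON with probability $1/s$. Given the past, the expected number of departures in a slot is therefore at most $2-1/s$. The total arrival rate is $2$, so the martingale strong law shows that the total backlog grows linearly. ∎

**Proof of Theorem 3.** Observed in its own slots, each group satisfies A1 and A2 with rates $(h+1)\lambda_l$. For $i<h$, the skew of group $i$ is at most two, so Theorem 1(a) applies.

In group $h$ the rescaled loads are at most $(h+1)2^{-h}\le1/n$. The first link of a scan is always free, so under any random order some link is free with probability at least $1/n$. Lemma 1 applies. ∎

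### B. Proof of Theorem 2

Let $m$ be a large integer, and put $r=2m^4$ and $N=16m^{13}$. We use the following objects.

- A set $X$ of *leaders*, divided into $m$ *teams* of size $N$.
- A *class* $c(u)\in\{1,\dots,r\}$ for each leader $u$, with $N/r$ leaders of each class in each team.
- For each $j\le r$, a partition $\mathcal P_j$ of $X$ into $N$ *cells* of size $m$, each contained in a team.
- A set of pairs $(u,P)$ with $P\in\mathcal P_{c(u)}$, called *holes*.

The next lemma is proved in the Appendix by a random choice.

**Lemma 5.** *For large $m$, the partitions and holes can be chosen with the following properties.*

*(P1) If $Y\subseteq X$ and $|Y|\le N/m^2$, then $\sum_j\sum_{P\in\mathcal P_j}\lfloor|P\cap Y|/20\rfloor\le|Y|$.*

*(P2) If $S\subseteq\{1,\dots,r\}$ and $1\le|S|\le m$, then fewer than $|S|/2$ indices $j\in S$ have a cell of $\mathcal P_j$ containing at least $20$ leaders with classes in $S$.*

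*(P3) If $Y$ consists of $2rm^2$ leaders of class $j$, then all but at most $m^2$ cells of $\mathcal P_j$ form holes with more than $rm$ members of $Y$.*

*(P4) Each leader belongs to at most $2N/m$ holes.*

**The base graph.** For each leader $u$, the graph $G_0$ has the vertex $u$, a *deputy* $u^*$, and *workers* $(u,1),\dots,(u,r)$. All of them belong to the team of $u$. Leaders and deputies are called *officers*, and $u^*$ has class $c(u)$. The workers $(u,j)$, $u\in X$, form *block* $j$, which is divided into cells by $\mathcal P_j$.

For distinct leaders $u,v$, the edges are as follows.

- **(E1)** If $u,v$ are in the same team, then $u\sim v$, $u^*\sim v^*$ and $u\sim v^*$.
- **(E2)** If $u,v$ are in different cells of $\mathcal P_j$, then $(u,j)\sim(v,j)$.
- **(E3)** If $u,v$ are in the same team, then $u\sim(v,j)$ when they share a cell of $\mathcal P_j$, and $u^*\sim(v,j)$ when they do not.
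- **(E4)** If $u,v$ are in different teams and $j=c(u)$, then $u^*\sim(v,j)$. Also $u\sim(v,j)$, unless $u$ forms a hole with the cell of $\mathcal P_j$ containing $v$.

There are no other edges.

**Lemma 6.** *Let $L$ be a nonempty set of vertices of $G_0$, and let $M$ be a random maximal independent set of $G_0[L]$, with any distribution. Then some clique meets $M$ with probability greater than $1/160$.*

*Proof.* Suppose every clique meets $M$ with probability at most $\varepsilon=1/160$. Write $\nu_x=\mathbb P(x\in M)$. Call a team *active* if $M$ contains one of its officers. By (E1), each team is active with probability at most $2\varepsilon$.

*Step 1: a block is rarely used without a leader.* By (E2), $M$ meets each block in at most one cell. Say that $u$ *drives* block $j$ if $u$ and $(u,j)$ both belong to $M$. At most one leader drives a block, since the leaders of a cell are adjacent. Let $d_j(Y)$ be the probability that a member of $Y$ drives block $j$.

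Call a block *undriven* if $M$ meets it but no leader drives it. Suppose this happens with cell $P$. By (E3), no leader of $P$ is in $M$. The workers of the cell are mutually nonadjacent and have the same neighbors, apart from the leaders of $P$. By maximality, $M$ contains every worker of this cell that lies in $L$.

Now choose one worker in $L$ from each cell of the block that has one. These workers form a clique, which $M$ meets whenever the block is undriven. Thus
$$\mathbb P(\text{block }j\text{ is undriven})\le\varepsilon.\tag{3}$$

*Step 2: few leaders can drive only a few blocks often.* Let $Y\subseteq X$ meet $q$ teams, with $|Y|\le N/m^2$. We claim that at most $q$ blocks have $d_j(Y)\ge1/4$, and that for each such $j$ some cell of $\mathcal P_j$ contains at least $20$ members of $Y$.

Let $Y_x=\{u\in Y:\nu_u>x\}$ and
$$H_j=\sum_{P\in\mathcal P_j}\int_0^1\left\lfloor\frac{|P\cap Y_x|}{20}\right\rfloor dx.$$
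For $P\in\mathcal P_j$, let $\zeta_P=\max_{v\in P}\nu_{(v,j)}$. By (E2), $\sum_{P}\zeta_P\le\varepsilon$. Consequently
$$d_j(Y)\le\sum_{P\in\mathcal P_j}\sum_{u\in P\cap Y}\min(\nu_u,\zeta_P)=\sum_{P\in\mathcal P_j}\int_0^{\zeta_P}|P\cap Y_x|\,dx\le20\varepsilon+20H_j.$$
So $d_j(Y)\ge1/4$ implies $H_j\ge\varepsilon$. On the other hand, (P1) gives
$$\sum_jH_j\le\int_0^1|Y_x|\,dx=\sum_{u\in Y}\nu_u\le q\varepsilon .$$
Both parts of the claim follow.

*Step 3: $L$ contains few leaders.* Call class $j$ *crowded* if $L$ contains a set $Y$ of $2rm^2$ leaders of class $j$ from a single team. Fix one such $Y$ for each crowded class.

When the team of $Y$ is inactive, every member of $Y$ has a worker neighbor in $M$. At most $rm$ members have such a neighbor through (E3), because $M$ uses at most one cell per block. All the others have one through (E4). Hence $M$ meets block $j$ in a cell that forms holes with at most $rm$ members of $Y$. By (P3), there are at most $m^2$ such cells.

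Let $Y'\subseteq X$ be the union of these cells over all crowded classes. Then $|Y'|\le rm^3\le N/m^2$. By (3), $d_j(Y')\ge1-3\varepsilon$ for every crowded $j$. Step 2 shows that at most $m$ classes are crowded. Therefore
$$|L\cap X|\le m\cdot\frac{mN}{r}+mr\cdot2rm^2=\frac N{m^2}.$$
From now on, Step 2 applies to every subset of $L\cap X$.

*Step 4: the contradiction.* Define:

- $S=\{j:d_j(L\cap X)\ge1/2\}$, so that $|S|\le m$ by Step 2;
- $Z$, the set of $j\notin S$ whose block meets $L$;
- $\mathcal T$, the set of teams having an officer in $L$ whose class is outside $S$.

By (3), $M$ meets any given block outside $S$ with probability at most $1/2+\varepsilon$.

Take a team in $\mathcal T$ and one of its officers $x\in L$ of class $j\notin S$. With probability at least $1/2-3\varepsilon\ge1/4$, the team is inactive and $M$ misses block $j$. On this event, $x$ must have a neighbor in $M$ that is a worker of its own team, and that worker's block is undriven. Distinct teams require distinct undriven blocks. Taking expectations and using (3),
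$$|\mathcal T|/4\le\varepsilon(|S|+|Z|).\tag{4}$$

Next take $j\in Z$ and a worker $x\in L$ of block $j$. With probability at least $1/4$, its team is inactive and $M$ misses block $j$. On this event, $x$ must have a neighbor in $M$ that is an officer of class $j$. That officer's team is in $\mathcal T$. Distinct indices $j$ require distinct officers, so
$$|Z|/4\le2\varepsilon|\mathcal T|.\tag{5}$$

Together, (4) and (5) give $|\mathcal T|\le4\varepsilon|S|+32\varepsilon^2|\mathcal T|$, and hence $|\mathcal T|\le|S|/2$. If $S$ were empty, then $\mathcal T$ and $Z$ would be empty, and so would $L$. Thus $S\neq\emptyset$.

Split $L\cap X$ into the set $Y^{(1)}$ of leaders from teams in $\mathcal T$ and the remainder $Y^{(2)}$. By Step 2, at most $|S|/2$ blocks have $d_j(Y^{(1)})\ge1/4$. So at least $|S|/2$ indices $j\in S$ have $d_j(Y^{(2)})\ge1/4$. By Step 2 again, each of them has a cell containing at least $20$ members of $Y^{(2)}$. All members of $Y^{(2)}$ have classes in $S$, which contradicts (P2). ∎

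**The network.** The graph $G_0$ has $n_0=mN(r+2)$ vertices. Obtain $G$ by replacing each deputy and each worker by a clique of $N$ *copies*, which inherit its adjacencies. Then $n\le n_0N=O(m^{31})$. Give every link the ON probability
$$p=\frac{2\ln n_0}{N}.$$
Any fixed set of $N$ links is entirely OFF with probability at most $n_0^{-2}$.

**The LPF.** Suppose $\sigma\phi_1\ge\phi_2$ with $\phi_1,\phi_2\in\mathcal{CH}(M_L)$ for a nonempty set $L$ of links of $G$. Then $\phi_2$ describes a random maximal independent set of $G[L]$ that meets each clique with probability at most $\sigma$. Replacing copies by their originals gives such a random set in an induced subgraph of $G_0$. By Lemma 6, $\sigma>1/160$. Hence $\sigma^*(G)\ge1/160$.

**A point of the throughput region.** Use each of the following three rules one third of the time, making all choices uniformly at random.

1. In each team, serve one ON leader, if there is one.
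2. In each team, choose a deputy and serve one of its ON copies, if there is one.
3. In each block, choose a cell and serve one ON copy of each of its workers that has one.

Each rule produces an independent set. Thus $\Lambda_f$ contains the vector $\mu$ equal to $1/(6N)$ at leaders and $1/(6N^2)$ at copies.

**A poor random order.** Choose a team uniformly. List its leaders, then the copies of its deputies, then the copies of its workers, and then all other links. Order each of the four lists uniformly at random.

Call the slot *good* if the chosen team has an ON leader and every deputy and worker has an ON copy. A slot fails to be good with probability at most $1/n_0$.

In a good slot, the scan first selects a leader $u$. By (E1), it next selects a copy of $u^*$. By (E3), all workers of the team except $(u,1),\dots,(u,r)$ are then blocked, and the scan selects a copy of each of these $r$ workers. They block all other workers by (E2), and the deputies of all other teams by (E4). They also block each leader $v$ of another team, unless $v$ forms a hole with the cell of $\mathcal P_{c(v)}$ containing $u$.

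For any given leader, the probability that the slot is good and $u$ is that leader is at most $1/(mN)$. Each clique of copies is therefore served with probability at most $1/(mN)+1/n_0\le2/(mN)$. By symmetry, each copy is served with probability at most $2/(mN^2)$. By (P4), a given leader is free with probability at most
$$\frac1m+\frac1{n_0}+\frac{2N}{m}\cdot m\cdot\frac1{mN}\le\frac4m .$$
By (1), it is served with probability at most $8\ln n_0/(mN)$. The mean service vector $\nu$ of this random order thus satisfies
$$\nu\le\frac{48\ln n_0}{m}\,\mu.\tag{6}$$

**The arrivals.** Divide the slots after slot $0$ into frames of length $T=6mN^2n$. For each frame, draw an independent copy of the random order above. Give the links the ranks $n,n-1,\dots,1$ in that order.

Throughout frame $f$, hold each queue at $fn$ plus its rank by replacing every departing packet at the end of its slot. At the end of slot $0$, and at the end of each frame, add the packets needed to reach the next frame's levels. This takes between $1$ and $2n$ extra packets per link.

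The arrivals are bounded and use no future channel states. During each frame there are no ties, and GMS follows the order drawn for that frame. By the strong law over frames, the arrival rate is $\lambda=\nu+(n/T)\mathbf 1$, and every queue grows at rate $n/T$. By (6),
$$\lambda\le\frac{49\ln n_0}{m}\,\mu\le n^{-1/32}\mu$$
for large $m$, because $n=O(m^{31})$.

Finally, by its definition in [1], the F-LPF is at most $\sigma$ whenever $\sigma\phi_1\ge\phi_2$ for the mean service vectors $\phi_1,\phi_2$ of two rules that always choose a maximal independent set of ON links. The vector $\nu$ is of this kind, and $\mu$ is dominated by one. So (6) also bounds the F-LPF by $n^{-1/32}$. ∎

## V. Extensions to Multiple Fading States

Now let each $C_l[t]$ take finitely many nonnegative integer values, with a fixed distribution and the independence required in A2. The region $\Lambda_f$ consists of the vectors dominated by the mean service of a randomized rule that chooses an independent set from the current channel states. Theorem 3 extends to this model, provided the grouping is tuned to a target vector.

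**Theorem 4.** *In this model, under A1, for every $\mu\in\Lambda_f$ there is a policy depending on $\mu$ that makes one greedy scan per slot and stabilizes every*
$$\lambda\le\frac{\sigma^*(G)}{2(h+1)\beta}\,\mu .$$

*Proof.* Fix a rule achieving $\mu$. Let $x_l(c)$ be the probability that it schedules $l$, given $C_l=c$. Assign each nonzero state $c$ of link $l$ to a group as in Section III-C, using $x_l(c)$ as the load. Let $C_l^i$ equal $C_l$ when that state is in group $i$, and zero otherwise. Then
$$\mu_l\le\mathbb E[C_l\,x_l(C_l)]\le\sum_{i=0}^h2^{-i}\,\mathbb EC_l^i.$$

Split the arrivals of $l$ at random among $h+1$ queues, in proportion to the terms of this sum. In the slots of group $i$, scan the links by the lengths of their $i$th queues, using $C_l^i$ as the channel rate. Per such slot, the $i$th queue of $l$ has arrival rate at most $\sigma^*(G)2^{-i-1}\mathbb EC_l^i/\beta$. By Lemma 1, it suffices to find, for every random order of a set of links with traffic in group $i$, a link that is free with probability at least $\sigma^*(G)2^{-i-1}/\beta$.

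For $i=h$, this number is at most $1/n$, so such a link exists. For $i<h$, the fixed rule schedules $l$ with $C_l^i>0$ with probability at least $2^{-i-1}\mathbb P(C_l^i>0)$. Average the rule conditionally on the set $\{l:C_l^i>0\}$ and restrict it to that set. This shows that the vector $(2^{-i-1}\mathbb P(C_l^i>0))_l$ lies in the corresponding ON/OFF region. Lemma 4 with $w=2^{-i-1}$ supplies the required link. ∎

This policy orders links by queue length. We make no claim for the multi-rate rule with weights $Q_lC_l$.

## VI. Conclusion and Discussion

Under independent ON/OFF fading, GMS retains its local pooling guarantee up to a polylogarithmic factor on every network, as long as the loads are comparable. With unequal loads it can lose a polynomial factor. Separating the load scales in time restores a polylogarithmic guarantee.

Three questions remain open. The first is the exact loss for comparable loads, which lies between $\log n/\log\log n$ and $\log^2 n$. The second is whether a polynomial loss can occur under i.i.d. arrivals that are independent of the channels. The third is whether it can occur when the LPF is exactly one.

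## Appendix

**Proof of Lemma 1.** Let $T_\omega(t)$ count the slots before $t$ in which the scan order is $\omega$. Let $T_{\omega,c}(t)$ count those in which, in addition, the channel vector is $c$. The order is chosen without seeing the current channels, so the martingale strong law gives, almost surely,
$$T_{\omega,c}(t)=\mathbb P(C=c)\,T_\omega(t)+o(t).\tag{7}$$

Fix a sample path satisfying (7) and A1. Suppose $\max_lQ_l[t_i]/t_i$ stays bounded away from zero along some sequence $t_i\to\infty$. Increments are bounded, so by the Arzelà–Ascoli theorem we may pass to a subsequence along which
$$Q[\lfloor t_is\rfloor]/t_i\to q(s),\qquad T_\omega(\lfloor t_is\rfloor)/t_i\to\tau_\omega(s)$$
uniformly on $[0,1]$, with Lipschitz limits.

Let $V=\max_lq_l$. Since $V(0)=0<V(1)$, there is a point $s\in(0,1)$ at which all these functions are differentiable, $V(s)>0$ and $V'(s)>0$. Let $L=\{l:q_l(s)=V(s)\}$. For $l\in L$ we have $\lambda_l>0$, because $q_l(s)\le\lambda_ls$. We also have $q_l'(s)=V'(s)$, because $V-q_l$ has a minimum at $s$.

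For large $i$, in the slots corresponding to a small neighborhood of $s$, the links of $L$ precede all other links and have enough packets to use their full rates. Their service is then determined by the scan of $L$ alone. By (7) and the independence of the channels,
$$0<q_l'(s)=\lambda_l-\mathbb E[C_l]\sum_\omega\tau_\omega'(s)\,\mathbb P(l\text{ is free in the order }\omega|_L)$$
for every $l\in L$. The numbers $\tau'_\omega(s)$ are nonnegative and sum to one. They define a random order of $L$ that violates the hypothesis. ∎

**Proof of Lemma 5.** Fix the classes. For each $j$ and each team, independently assign the leaders by a uniform random bijection to $N$ positions grouped into cells of size $m$. Independently make each eligible pair a hole with probability $1/m$. We show that each property fails with probability $o(1)$ as $m\to\infty$.

*(P1).* Suppose a set $Y$ of size $y\le N/m^2$ violates the property. Then there are $y$ distinct pairs $(j,B)$, where $B$ is a $20$-element subset of $Y$ contained in a cell of $\mathcal P_j$, and the sets $B$ with the same $j$ are disjoint.

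There are at most $(mN)^y$ choices of $Y$, and at most $\binom{ry^{20}}{y}\le(ery^{19})^y$ choices of the pairs. Reveal the positions of their elements one at a time. At most $y\le N/2$ positions are revealed in each partition. So each element of $B$ after the first lands in the required cell with conditional probability at most $2m/N$. Since $2my/N\le2/m$, the failure probability is at most
$$\sum_{y\ge1}\big(e\,rmN\,(2/m)^{19}\big)^y=o(1),$$
where we used $rmN=32m^{18}$.

*(P2).* Fix $S$ of size $s\le m$. A given cell contains at least $20$ leaders with classes in $S$ with probability at most $\binom m{20}(s/r)^{20}\le m^{-40}$. A given partition therefore has such a cell with probability at most $Nm^{-40}=16m^{-27}$. The partitions are independent, so the failure probability is at most
$$\sum_{s\ge1}r^s\,2^s\,(16m^{-27})^{s/2}=o(1).$$

*(P3).* The number of holes between a fixed $Y$ and a fixed cell is binomial with mean $2rm$. By the Chernoff bound, it is at most $rm$ with probability at most $e^{-rm/4}$. These events are independent across cells, so the failure probability is at most
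$$r\,(mN)^{2rm^2}N^{m^2}e^{-rm^3/4}=o(1).$$

*(P4).* The number of holes containing a given leader is binomial with mean $N/m$. The failure probability is at most $mNe^{-N/(3m)}=o(1)$. ∎
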